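\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\ADS}{\emph{ADS}}
\newcommand{\Runtime}{\emph{Runtime}}
\newcommand{\Rules}{\mathcal{R}}

\begin{document}

\title{Safe Coordination of Autonomous Driving Systems: A Short Proof by Stopping Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bozga and Sifakis model an autonomous driving system (\ADS) as a set of
vehicles that move within free spaces allocated by a \Runtime. Their main
result derives, from traffic rules that bound vehicle speeds, constraints on
the free spaces under which the system is safe and obeys the rules.

We give a short proof of this result. We track the point at which each vehicle
would stop if it braked, and require its free space to end between this point
and the nearest bound imposed by a rule. If the initial state is safe and the
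vehicles respect their contracts, any non-crossing allocation of this kind is
correct. For the concrete rules of Bozga and Sifakis, under their assumptions
on speed limits and initial states, such an allocation exists in every cycle.
Neither a translation of formulas nor an analysis of conflicts is needed.

These allocations may withdraw unused free space, and we show that this cannot
be avoided in general. We also treat the explicit policy of Bozga and Sifakis.
Two of their claims about it fail as printed. We give counterexamples and prove
corrected versions, with conventions for boundary positions made explicit.

\keywords{Autonomous driving systems \and Traffic rules \and Free space policy
\and Assume-guarantee contract \and Stopping point.}
\end{abstract}

\section{Introduction}

The safety of an autonomous driving system (\ADS) depends both on the dynamics
of each vehicle and on the way vehicles share the road. A standard way to
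separate these concerns is to give each vehicle a part of the road for its
exclusive use, and to make it responsible only for staying there.

This principle appears in the verification of the European Train Control System
in \cite{PQ09}, where trains receive disjoint movement authorities, and in the
reservations of the multi-lane spatial logic of \cite{HLOR11}. A second
well-known principle is to keep braking available as a fallback. The work in
\cite{GBF13} coordinates robots at an intersection by keeping their virtual
braking trajectories free of collisions. The protocol in \cite{CPCM20}
maintains a safe backup plan of the same kind for every vehicle. We use both
principles and claim neither as new.

The closest work is that of Bozga and Sifakis \cite{BS22}, from which we take
the model, the contracts, the traffic rules and the idea of taking the nearest
bound imposed by a rule. Their main result is that a set of traffic rules yields
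constraints on the free spaces allocated by a \Runtime, such that the system is
safe and satisfies the rules when its components respect their contracts. Their
later work \cite{BS24} addresses a different problem, without a coordinator.

The proof in \cite{BS22} has three stages.\footnote{Statement numbers and
counterexamples refer to the arXiv text. We have not checked them against the
journal version.} An invariant is derived from the contracts (Thm.~1). Formulas
on speeds are translated into formulas on free spaces, and a preservation
theorem relates the two (Thm.~3). Finally, for a concrete table of rules, a case
analysis argues that the translated rules never withdraw free space and resolve
all conflicts (Lemma~1 and Prop.~3).

We evaluate the rules on the actual speeds, so that nothing has to be translated
back. We also ask of a new free space only that the vehicle can still brake in
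it. For any set of rules, correctness from a safe initial state is then one
chain of inequalities (Theorem~\ref{thm:main}). It remains to see that the
\Runtime\ always has a valid choice. The stretches of road needed for braking
lie inside the previous free spaces, so they are non-crossing already, and it
suffices that no rule asks a vehicle to stop sooner than it can. The rules about
priorities and traffic lights have this property by their form alone. This
settles the whole table of \cite{BS22} when speed limits are compatible with
braking and the initial state is safe and consistent
(Theorem~\ref{thm:table}). Priorities and waiting times play no part in the
proof.

The paper \cite{BS22} also gives an explicit formula for the free spaces, and
two of its claims about this formula need correction. The formula does not
enforce every rule that bounds speeds only from above, and with the printed
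table it can admit two vehicles to one junction. We show that, if the formula
respects the \Runtime\ contract, cutting it at our bound enforces all the rules
(Proposition~\ref{prop:explicit}). We also show that it respects the contract
once one missing rule is added, under the assumptions above, if junctions have
stop signs and priorities are total (Theorem~\ref{thm:contract}). Only this last
proof has to examine conflicts.

Sections~\ref{sec:maps} and~\ref{sec:model} present maps and the dynamic model,
including our conventions for boundary positions. Section~\ref{sec:rules} proves
the main result. Section~\ref{sec:explicit} deals with the explicit formula and
gives the counterexamples. Section~\ref{sec:discussion} discusses the scope of
the results.

\section{Maps and Itineraries}\label{sec:maps}

A \emph{map} is a finite directed graph in which each edge $e$ has a length
$|e|>0$ and a speed limit $e.v\ge0$. Certain disjoint sets of edges are
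\emph{junctions}. A \emph{merger} is a vertex with two incoming edges that do
not belong to a common junction. Junctions and mergers are both called
\emph{gates}. Stop signs stand at vertices, and there may be other fixed objects
such as traffic lights.

Each of finitely many vehicles follows a directed walk, its \emph{itinerary}. We
describe a point of an itinerary by its \emph{abscissa}, the distance from the
start of the walk. All distances are measured along itineraries.

Vehicles are points, so ties need a meaning. We use two conventions, which are
motivated in Example~\ref{ex:ties}.
\begin{itemize}
\item A \emph{position} is a pair $(e,a)$ with $0<a\le|e|$. Thus a vehicle at a
  vertex is still on the edge by which it came.
\item Vehicles at the same position are ordered by arrival, simultaneous
  arrivals being ordered arbitrarily.
\end{itemize}
A vehicle $d\ne c$ is \emph{ahead of $c$ at $y$} if the abscissa $y$ on the
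itinerary of $c$ denotes the position of $d$, and either $c$ has not yet reached
$y$, or $c$ is at $y$ and $d$ arrived first.

\section{The Dynamic Model and its Contracts}\label{sec:model}

A vehicle $c$ has an abscissa $x_c$, a speed $v_c\ge0$, a waiting time $w_c$ and
a \emph{limit} $\ell_c\ge x_c$. Its \emph{free space} is the interval
$[x_c,\ell_c]$. Its braking distance $B_c(v)$ is strictly increasing in $v$,
with $B_c(0)=0$. Its \emph{stopping point} is
\[ s_c = x_c+B_c(v_c). \]
We drop the index to denote the vector over all vehicles, and compare vectors
componentwise.

A vehicle \emph{holds} a junction if its free space contains a position of that
junction. It holds a merger if the merger occurs in $[x_c,\ell_c)$.

\begin{definition}[safe state]
The free spaces are \emph{non-crossing} if:
\begin{description}
\item[(N1)] no gate is held by two vehicles;
\item[(N2)] they meet only head to tail: if $c\ne d$, and $y\in[x_c,\ell_c]$ and
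  $z\in[x_d,\ell_d]$ denote the same position, then, up to exchanging $(c,y)$
  and $(d,z)$, we have $y=\ell_c$, $z=x_d$, and $d$ is ahead of $c$ at $y$.
\end{description}
A state is \emph{safe} if $s\le\ell$ and the free spaces are non-crossing.
\end{definition}
This is the invariant of \cite{BS22}, with its exception for endpoints spelled
out. Two properties follow directly.
\begin{description}
\item[(P1)] Non-crossing free spaces remain so when limits are lowered or
  vehicles advance within them.
\item[(P2)] If the free spaces are non-crossing and $d$ is ahead of $c$ at $y$,
  then $\ell_c\le y$.
\end{description}
For (P1), shrinking creates no holder and no contact, and a contact survives
only if the front vehicle and the limit touching it stay where they are. For
(P2), if $y<\ell_c$, then (N2) applied to $y$ and $x_d$ says that $c$ is at $y$
and arrived before $d$, a contradiction.

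In each cycle the \Runtime\ chooses new limits $\ell'$, and the vehicles then
choose new abscissas $x'$ and stopping points $s'$. Substituting $\ell_c-x_c$
for the length of the free space, the contracts of \cite[Def.~1]{BS22} read as
follows.

\begin{definition}[contracts]
\begin{itemize}
\item Vehicle $c$: if $s_c\le\ell'_c$, then $x_c\le x'_c\le s'_c\le\ell'_c$.
\item \Runtime: if the spaces $[x_c,\ell_c]$ are non-crossing, then
  $\ell\le\ell'$ and the spaces $[x_c,\ell'_c]$ are non-crossing.
\end{itemize}
\end{definition}
Throughout the paper, the vehicles are assumed to respect their contracts.

\section{Free Space Policies from Traffic Rules}\label{sec:rules}

\subsection{Writing Traffic Rules with Stopping Points}

The rules of \cite{BS22} use two kinds of speed constraints. For a comparison
$\#$, an abscissa $y$ and a constant $t\ge0$, both are statements about the
stopping point:
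\[
\begin{array}{rcl}
B_c(v_c)\mathrel{\#}(y-x_c)+t & \iff & s_c\mathrel{\#}y+t,\\
v_c\mathrel{\#}t & \iff & s_c\mathrel{\#}x_c+B_c(t).
\end{array}
\]
A \emph{traffic rule} therefore has the form
\[
\Box\ \forall c\,\forall o_2\dots\forall o_k.\quad
\phi\ \Longrightarrow\ \mathsf{N}\,(s_c\le b),
\]
where $\Box$ means always, $\mathsf N$ means in the next state, and the
precondition $\phi$ is any state predicate. The \emph{bound} $b$ is a
non-negative constant plus a \emph{reference}. The reference is a fixed
abscissa, or $x_c$, or the first abscissa at which a given vehicle is ahead of
$c$ ($+\infty$ if there is none). An \emph{instance} of a rule is obtained by
assigning its variables. It is \emph{enabled} if $\phi$ holds.

Table~\ref{tab:rules} lists the rules of \cite[Table~2]{BS22}, with the same
numbers. We write $c\to u$ if the vertex $u$ ends the current edge of $c$, and
then use $u$ also for its abscissa. A vehicle is \emph{at a stop of $J$} if it
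is at a stop sign and its next edge is in the junction $J$. It \emph{waits at
$J$} if moreover $s_c=x_c$. The crossing relation in rule~2 is read as
membership in the same junction.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}p{7.7cm}@{\quad}l}
\hline
Rule & Precondition ($d\ne c$) & Bound\\
\hline
1 & $d$ is ahead of $c$, first at $y$ & $y$\\
2(i) & $c\to u$, a stop sign stands at $u$, $x_c<u$ & $u$\\
5(i) & $c$ is on the edge $e$ & $x_c+B_c(e.v)$\\
5(ii) & $c\to u$, the next edge of $c$ is $e$ & $u+B_c(e.v)$\\
\hline
2(ii) & $c$ waits at $J$, $d$ is in $J$ or at a stop of $J$, $s_d>x_d$ & $x_c$\\
2(iii) & $c$ and $d$ wait at $J$, $w_c<w_d$ & $x_c$\\
2(iv) & $c$ and $d$ wait at $J$, $w_c=w_d$, the entry of $d$ has priority & $x_c$\\
3 & a red light is at $y>x_c$ on the edge of $c$, $s_c\le y$ & $y$\\
4(i) & $u$ is a merger, $c\to u$, $d\to u$, $s_c\le u$, $s_d>u$ & $u$\\
4(ii) & $u$ is a merger, $c\to u$, $d\to u$, $s_c=u$, $s_d=u$, the edge of $d$
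  has priority & $u$\\
\hline
\end{tabular}
\medskip
\caption{The traffic rules of \cite{BS22}. The last six are yield rules.}
\label{tab:rules}
\end{table}

A \emph{yield rule} is a rule whose precondition has $s_c\le b$ or $s_c=b$ as a
conjunct. It asks a vehicle only to keep to a bound that it already meets.

\subsection{Deriving Free Space Constraints}

Fix a set $\Rules$ of traffic rules. In a given state, let $M_c$ be the infimum
of the bounds of the enabled instances that constrain $c$, or $+\infty$ if there
are none. New limits $\ell'$ are \emph{admissible} if the spaces $[x_c,\ell'_c]$
are non-crossing and
\[ s\le\ell'\le M. \]

\begin{theorem}\label{thm:main}
Let $\Rules$ be any set of traffic rules, and let the initial state be safe.
\begin{enumerate}
\item[(a)] If the \Runtime\ always chooses admissible limits, then every state
  is safe and the run satisfies every rule of $\Rules$. This applies in
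  particular if the \Runtime\ respects its contract and the constraint
  $\ell'\le M$.
\item[(b)] In a safe state, admissible limits exist if and only if $s\le M$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Consider a cycle that starts in a safe state. Since $s\le\ell'$, the vehicle
contracts give $x\le x'\le s'\le\ell'$. By (P1), the next state is safe.

Let an enabled instance constrain $c$, and let $b$ and $b'$ be the values of its
bound before and after the cycle. If the reference is fixed or is $x_c$, it does
not decrease, so
\begin{equation}\label{eq:chain}
s'_c\le\ell'_c\le b\le b'.
\end{equation}
If the reference is another vehicle, then $s'_c\le\ell'_c\le b'$ by (P2) in the
next state. In both cases the postcondition holds. For the last assertion, the
\Runtime\ contract gives non-crossing spaces with $s\le\ell\le\ell'$.

(b) The condition is clearly necessary. If it holds, $\ell'=s$ is admissible by
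(P1). \qed
\end{proof}

The case $\Rules=\emptyset$ gives \cite[Thm.~1]{BS22}. Note that $\ell'=s$ is
only a witness. The \Runtime\ may raise the limits from there, in any order, as
long as they remain admissible. When $s\le M$, it may also take the limits $L$
proposed by any policy that respects the contract and use $\min(L,M)$, which is
admissible by (P1).

\subsection{Existence of Admissible Limits}

As in \cite[Sect.~5.3]{BS22}, we call the speed limits \emph{compatible} if, for
every vehicle $c$:
\begin{description}
\item[(C1)] $B_c(e.v)\le|e|$ whenever $e$ ends at a stop sign or a merger;
\item[(C2)] $B_c(e.v)\le|e|+B_c(e'.v)$ whenever $e'$ follows $e$.
\end{description}
Let $h_c(x)$ be the least bound that rules 2(i), 5(i) and 5(ii) impose on $c$
when it is at abscissa $x$. A state is \emph{consistent} if $\ell_c\le h_c(x_c)$
for all $c$. This is the initial condition of \cite{BS22}: free spaces do not run
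past an upcoming stop sign, and they conform to the speed limits of the current
and the next edge.

\begin{lemma}\label{lem:h}
Let the speed limits be compatible.
\begin{enumerate}
\item[(a)] The function $h_c$ is non-decreasing.
\item[(b)] If a merger or a stop sign has abscissa $u$ with $x\le u<h_c(x)$,
  then $u$ ends the edge containing $x$. For a stop sign, $u=x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the $j$th edge $e_j$ of the itinerary occupy $(u_j,u_{j+1}]$, and put
$k_j=u_j+B_c(e_j.v)$. By (C2), the sequence $k_j$ is non-decreasing. By (C1),
$k_j\le u_{j+1}$ if $e_j$ ends at a stop sign or a merger. If $x$ lies on $e_i$,
rule 5(ii) gives
\[ h_c(x)\le k_{i+1}\le k_j\qquad\text{for all } j>i. \]
(a) As $x$ advances along $e_i$, each of the three bounds grows, stays the same
or disappears. On a later edge $e_j$, each of them is at least $k_j$.

(b) We have $u=u_{j+1}$ for some $j\ge i$, and $j>i$ would give
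$h_c(x)\le k_j\le u$. For a stop sign, rule 2(i) excludes $x<u$. \qed
\end{proof}

\begin{theorem}\label{thm:table}
Let $\Rules$ consist of rules 1, 2(i), 5(i), 5(ii) and any yield rules, for
instance those of Table~\ref{tab:rules}. Let the speed limits be compatible and
the initial state safe and consistent. Then admissible limits exist in every
cycle, whichever admissible limits were chosen before. Every resulting run is
safe and satisfies $\Rules$.
\end{theorem}
\begin{proof}
Admissible choices preserve safety by Theorem~\ref{thm:main}(a). They preserve
consistency because $\ell'_c\le h_c(x_c)\le h_c(x'_c)$. In a safe consistent
state, every enabled instance satisfies $s_c\le b$. This follows from (P2) for
rule 1, from consistency for rules 2(i) and 5, and from the precondition for a
yield rule. Hence $s\le M$, and Theorem~\ref{thm:main} applies. \qed
\end{proof}

This completes the proof of the main result. Theorem~\ref{thm:table} includes
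the traffic light rule, which is left out of \cite[Sect.~5.3]{BS22}.

\section{The Explicit Free Space Policy}\label{sec:explicit}

\subsection{Correctness with respect to the Traffic Rules}

For a vector $z$, define $M_c(z)$ like $M_c$, but with $z$ substituted for $s$
in the preconditions. Thus $M=M(s)$. Let $n_c(y)$ be the first vertex strictly
beyond $y$ on the itinerary of $c$, or the end of the itinerary if there is
none. Put
\[ F_c(z)=\min\bigl(M_c(z),\,n_c(z_c)\bigr). \]
The policy of \cite[Sect.~5.2]{BS22} is $\ell'=F(\ell)$, and we call it $F$. We
call $F^*$ the policy $\ell'=\min(F(\ell),M(s))$.

\begin{proposition}\label{prop:explicit}
Let $\Rules$ be any set of traffic rules for which $F$ respects the \Runtime\
contract, and let the initial state be safe.
\begin{enumerate}
\item[(a)] Under $F$, every state is safe. Whenever a precondition holds with
  $\ell$ in place of $s$, its postcondition holds in the next state. In
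  particular, all rules whose preconditions do not mention speeds are satisfied.
\item[(b)] Under $F^*$, every state is safe and all rules of $\Rules$ are
  satisfied.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Safety is Theorem~\ref{thm:main} for the empty set of rules. The proof of
that theorem establishes the postcondition of any instance with $\ell'_c\le b$.

(b) In a safe state, the contract gives $s\le\ell\le F(\ell)$. By (P1), it also
applies with the limits lowered to $s$, and gives $s\le F(s)\le M(s)$. The limits
chosen by $F^*$ thus lie between $s$ and $F(\ell)$ and are at most $M$. They are
admissible by (P1). \qed
\end{proof}

The two policies differ only where $F$ would place a limit beyond the bound of
an enabled instance. Moreover, $F^*$ lowers a limit only if the old limit
exceeds such a bound.

\subsection{Correctness with respect to the Runtime Contract}

A map is \emph{regulated} if a stop sign stands wherever an edge of a junction
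follows an edge outside that junction, and if priorities totally order the entry
vertices of each junction and the incoming edges of each merger. We add one
yield rule to the table, whose need is shown in Example~\ref{ex:junction}:
\begin{center}
2(v)\quad if $c$ waits at $J$ and another vehicle is in $J$, the bound is $x_c$.
\end{center}

\begin{theorem}\label{thm:contract}
Let the map be regulated and the speed limits compatible. Let $\Rules$ consist
of rule 2(v) and Table~\ref{tab:rules}, with or without rule 3. Then $F$
respects the \Runtime\ contract in every consistent state. The conclusions of
Proposition~\ref{prop:explicit} hold from every safe consistent initial state.
\end{theorem}
\begin{proof}
Take a consistent state with non-crossing free spaces, and let $\ell'=F(\ell)$.
All preconditions are read with $\ell$ in place of $s$. As in
Theorem~\ref{thm:table}, (P2), consistency and the form of yield rules give
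$\ell\le M(\ell)$. Hence $\ell\le\ell'$.

\smallskip\noindent\emph{Proof of (N1).}
An \emph{entrance} of a gate is an abscissa at which an itinerary reaches the
merger, or passes into the junction from outside. So $c$ holds a gate exactly
when it is on an edge of that gate or $[x_c,\ell_c)$ contains an entrance.
Suppose that $c$ \emph{acquires} a gate $g$, that is, holds it with $\ell'$ but
not with $\ell$. Then $[\ell_c,\ell'_c)$ contains an entrance $u$, and $u=\ell_c$
because $\ell'_c\le n_c(\ell_c)$. Since $u<\ell'_c\le h_c(x_c)$,
Lemma~\ref{lem:h}(b) shows that $c\to u$, and that $c$ waits at $g$ if $g$ is a
junction.

Suppose that another vehicle $d$ already holds $g$. If $d$ is on an edge of $g$,
rule 2(v) applies to $c$. Otherwise, by consistency and Lemma~\ref{lem:h}(b) for
$d$, rule 4(i) or 2(ii) applies to $c$. Each gives $\ell'_c\le u$, a
contradiction.

Suppose that another vehicle $d$ also acquires $g$. If $c$ and $d$ are on the
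same edge, rule 1 applies to one of them. If they are on different edges ending
at the same vertex, that vertex is a merger, since otherwise they already hold a
common junction. Then rule 4(ii) applies. If their edges end at different
vertices, $g$ is a junction and rule 2(iii) or 2(iv) applies. In each case one
of the two limits cannot pass its entrance, a contradiction. Thus $g$ still has
at most one holder.

\smallskip\noindent\emph{Proof of (N2).}
Let $y\in[x_c,\ell'_c]$ and $z\in[x_d,\ell'_d]$ denote the same position, and
assume $t=z-x_d\le y-x_c$. Follow both itineraries backwards from this position
for a distance $t$. If they part, then for some $r\in(0,t]$ the abscissas $y-r$
and $z-r$ end two different edges at one vertex. Either that vertex is a merger
or the two edges lie in one junction. Both vehicles hold this gate, contrary to
(N1). So $y-t$ denotes the position of $d$. If $y-t=x_c$, the roles are symmetric
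and we may assume that $d$ arrived first. Then $d$ is ahead of $c$ at $y-t$, and
rule 1 gives $y\le\ell'_c\le y-t$. Hence $z=x_d$ and $y=\ell'_c$.

\smallskip
Finally, both $F$ and $F^*$ preserve consistency by Lemma~\ref{lem:h}(a), and so
does lowering the limits. The proof of Proposition~\ref{prop:explicit} therefore
uses the contract only in consistent states. \qed
\end{proof}

\subsection{Why the Corrections are Needed}

\begin{example}\label{ex:light}
It is claimed in \cite[Sect.~5.2]{BS22} that $F$, if it respects its contract,
enforces every rule whose two sides bound speeds only from above. Rule 3 is of
this kind. Take it as the only rule, and take one vehicle on a long edge with
$B(v)=v^2$, $x=s=1$ and $\ell=3$. Let a light at $2$ have just turned red. The
precondition holds for $s$ but not for $\ell$, and $F$ respects its contract.
The vehicle may now choose $x'=3/2$ and $v'=1$. Then $s'=5/2>2$, which violates
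the rule.

The same move is possible under every policy with $\ell'\ge\ell$. Rule 2(iii)
behaves alike when a vehicle is at rest at a stop sign with positive free space
while another has waited longer. So no policy can both enforce these rules from
every safe consistent state and never withdraw free space.
\end{example}

\begin{example}\label{ex:junction}
Without rule 2(v), the assertion of \cite[Prop.~3]{BS22} fails. Take positive
speed limits and two vehicles. Let $d$ have used up its free space and stopped
in the interior of a junction edge, so that $x_d=s_d=\ell_d$. Let $c$ be at the
stop sign of a crossing edge, with $x_c=s_c=\ell_c$. This state is safe and
consistent. Rule 2(ii) requires $\ell_d>x_d$, and rules 2(iii) and 2(iv) require
$d$ to be at a stop sign. So $F$ raises both limits, and both vehicles hold the
junction.
\end{example}

\begin{example}\label{ex:ties}
In \cite{BS22}, a vehicle meets another only at a positive distance. A follower
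that stops exactly at the position of its leader then escapes rule 1, and $F$
can give both the same stretch of road. Also, the ends of all edges into a vertex
are identified there. A vehicle that gives way by stopping exactly at a merger
then lies inside the free space of the vehicle with the right of way. Rule 1
lowers that limit, against the contract. The two conventions of
Section~\ref{sec:maps} remove these cases.
\end{example}

\section{Discussion}\label{sec:discussion}

The main result rests on the inequalities (\ref{eq:chain}) and on the fact that
non-crossing spaces may be shrunk. The proofs in Section~\ref{sec:rules} use
non-crossing only through (P1) and (P2). They therefore apply to any other notion
with these properties, for example strict disjointness, which forbids the
contacts at endpoints allowed here.

Theorem~\ref{thm:table} leaves it to the \Runtime\ to check that the spaces stay
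non-crossing when it extends them. The priority rules make this check
unnecessary for the explicit policy, which is the content of
Theorem~\ref{thm:contract}. All our statements concern safety. We have not
addressed progress, which is studied in \cite{BS22} under separate assumptions
on the density of traffic.

\end{document}
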